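\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[authoryear,comma]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\V}{\mathcal{V}}

\title{Exact Minimax Estimates for Panel Data Models\\ with Block-Concentrated Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Outliers in panel data often occupy whole cross-sectional units. We determine how accurately a regression slope can be estimated from $N$ units and $T$ periods when a proportion $p<1/2$ of the units are outlying, each being an independent sample from its own arbitrary distribution. As $N$ and $T$ grow at any relative rate, the minimax error is asymptotic to $s\arcsin\{p/(1-p)\}/\omega$. Here $s^2$ is the inverse Fisher information of one observation in the normal model, and $\omega$ is an explicit function of $N$ and $T$. It behaves like $\sqrt{T\log N}$ in long panels and equals $T$ once $N\ge4^T$. Thus the order $1/\sqrt T$, which is optimal against unrestricted blocks, can be improved to as little as $1/T$. The estimator attaining the bound allows arbitrary individual effects, does not require $p$, and can be made fully efficient on pure data. A local version of the formula holds in every regular parametric model.
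\end{abstract}

\noindent\textbf{Keywords:} Block-concentrated outliers; Minimax estimation; Panel data; Random effects; Robust estimation.

\section{Introduction}\label{sec:intro}

A panel follows the same units over several periods, so a defect in one unit tends to affect its entire record. A weather station may have a faulty sensor, or a firm may belong to a different population. \cite{Bramati} drew attention to such \emph{block-concentrated} outliers and gave high breakdown estimators for the fixed effects model. Further robust estimators are due to \cite{Aquaro} and \cite{Beyaztas}.

For the normal random effects model, \cite{Mandal} apply the density power divergence of \cite{Basu} to the whole record of each unit. They derive the asymptotic distribution and the influence function, and choose a tuning parameter to balance efficiency against robustness. In their simulations the method withstands outlying blocks that defeat its competitors. Their work raises two questions. What is the smallest error that any estimator can guarantee when a fixed proportion $p$ of the units are outlying? And how much efficiency must be given up to reach it?

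The available answer to the first question treats an outlying unit as an arbitrary vector of $T$ observations. The theory of \cite{Huber} then gives an error of order $p/\sqrt T$, however many units are observed. This order was established for untrusted batches by \cite{Qiao}, and it remains the benchmark in contaminated multi-task learning \citep{TianLi}. However, the least favourable blocks in that theory coordinate their observations so as to give the unit's average a prescribed distribution. The concentrated vertical outliers of \cite{Mandal} do nothing of the kind. Their outlying units are drawn independently over time, as the regular units are, but from the wrong distribution.

In this study, we keep that feature and assume nothing else about the outliers. Each outlying unit has its own arbitrary joint distribution of response and regressors. We find the minimax error for the slopes, including its constant, for all relative sizes of $N$ and $T$. It is of smaller order than $1/\sqrt T$, it is the same for fixed and for random effects, and it is compatible with full efficiency on pure data. In long panels it is unchanged if the outlying units have serial dependence of finite range.

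Two earlier results are closest to ours. \cite{Kotekal}, following the Fourier approach of \cite{JinCai}, showed that a normal mean can be estimated at the rate $1/\sqrt{\log N}$ when the outliers are shifted normal variables with the same variance. \cite{TianKong} and \cite{Vinayak} obtained the orders $1/T$ and $1/\sqrt{T\log N}$ for estimating a binomial mixing distribution. These results are up to constants, and they concern mixtures within a known one-parameter family. Here there is no known noise distribution to deconvolve, and the exact constant requires polynomials that are extremal over all distributions.

Several of our tools are borrowed. Pairing unbiased estimation of polynomials with moment matching goes back to \cite{Lepski}. The unitary operator behind Lemma~\ref{lem:poly} is the one that \cite{Kothari} introduced for quantum mean estimation, although our procedure is entirely classical. Refining an estimate along increasing frequencies is standard in phase estimation \citep{Kimmel}. Lemma~\ref{lem:unb} uses the growth bound for polynomials on a simplex \citep{Baran}, and Lemma~\ref{lem:two} uses a classical interpolation formula of Bernstein type \citep[Chapter~11]{Boas}. We prove the forms that we need.

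Section~\ref{sec:model} describes the model and Section~\ref{sec:est} constructs the estimator. Section~\ref{sec:main} states the minimax theorem and its extensions, and Section~\ref{sec:num} evaluates the formula. Section~\ref{sec:con} concludes. The proofs are in the Appendix.

\section{Linear Panel Data Models with Outlying Units}\label{sec:model}

A \emph{regular} unit follows the model
\begin{equation}\label{model}
y_{it}=x_{it}^\top\beta+\alpha_i+\varepsilon_{it},\qquad x_{it}=\mu_i+u_{it},\qquad t=1,\dots,T,
\end{equation}
where $\beta\in\mathbb R^K$ and $K$ is fixed. The variables $u_{it}$ and $\varepsilon_{it}$ have mean zero, with covariance matrix $\Sigma$ and variance $\sigma^2$. The pair $(\mu_i,\alpha_i)$ has an arbitrary joint distribution, so both fixed and random effects are covered. The intercept and any time-invariant regressors are absorbed in $\alpha_i$. We write
\[
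s_k=\sigma\sqrt{(\Sigma^{-1})_{kk}},\qquad k=1,\dots,K .
\]
On pure data, the within estimator of $\beta_k$ has asymptotic standard error $s_k/\sqrt{NT}$.

An \emph{outlying} unit first draws a probability distribution $Q$ on $\mathbb R^{K+1}$ from an arbitrary mixing law $\Pi$. Its $T$ pairs $(x_{it},y_{it})$ are then independent and identically distributed (iid) with law $Q$. We observe $N$ independent units, each with distribution
\begin{equation}\label{contam}
(1-p)\,P_{\rm reg}+p\int Q^{\otimes T}\,d\Pi(Q),
\end{equation}
where $P_{\rm reg}$ is the law of a regular unit. We call a law of the form $\int Q^{\otimes T}d\Pi$ an \emph{iid mixture}. No moments or shape are required of $Q$. Vertical outliers, leverage points and units with different slopes are all included, and they may be arbitrarily close to the regular units.

The answer will be expressed through $A(p)=\arcsin\{p/(1-p)\}$ and the convex function
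\begin{equation}\label{Lambda}
\Lambda(x)=\sup_{\tau\ge0}\,(x\tau-\log\cosh\tau)=\frac{(1+x)\log(1+x)+(1-x)\log(1-x)}2
\end{equation}
on $[0,1]$. Define $\omega=\omega(N,T)\in(0,T]$ by
\begin{equation}\label{omega}
2T\Lambda(\omega/T)=\min\{\log N,\;T\log4\}.
\end{equation}
Then $\omega=T$ when $N\ge4^T$, and $\omega\sim\sqrt{T\log N}$ when $\log N=o(T)$. All limits below are taken as $\min(N,T)\to\infty$, with no other restriction. Since $x^2/2\le\Lambda(x)\le x^2\log2$, we have
\begin{equation}\label{omegabd}
\omega^2\le T\log N\qquad\text{and}\qquad\omega/\sqrt T\to\infty .
\end{equation}

\section{Bounded Polynomials and the Phase Estimator}\label{sec:est}

Robust methods usually bound the contribution of each unit. Under \eqref{contam}, it is enough to bound its \emph{expected} contribution, which is a polynomial of degree $T$ in $Q$. The contribution itself may be nearly as large as $\sqrt N$. We use this freedom to build statistics that are much more sensitive to $\beta$.

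The function $\Lambda$ enters through the following identity. Let $\chi_1,\chi_2$ be real orthonormal functions on a measure space, and put
\begin{equation}\label{circle}
q_\phi=\{\chi_1\cos(\phi/2)+\chi_2\sin(\phi/2)\}^2 .
\end{equation}
This is a trigonometric polynomial of degree one in $\phi$, and it is a probability density for real $\phi$. For real $\phi$ and $\tau$, orthonormality gives
\begin{equation}\label{cosh}
\int|q_{\phi+\ii\tau}|=\Big|\cos\frac{\phi+\ii\tau}2\Big|^2+\Big|\sin\frac{\phi+\ii\tau}2\Big|^2=\cosh\tau .
\end{equation}
Both the upper and the lower bound rest on \eqref{cosh}.

Let $\V$ be a finite set. A complex polynomial $\Phi$ in the variables $q=(q_v)_{v\in\V}$ is called \emph{bounded} if $|\Phi(q)|\le1$ for every probability vector $q$. When $\V\subset\mathbb R^3$, we denote the three coordinates by $(f,\xi,\zeta)$ and put
\[
\lambda(q)=\frac{2(E_qf-E_q\xi\,E_q\zeta)}{1+E_qf^2}.
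\]

\begin{lemma}\label{lem:poly}
Fix a finite set $\V\subset\mathbb R^3$. For all large $T$ and all integers $n\in[T^{0.4},T]$, there is a bounded polynomial $\Phi_n$ of degree at most $n(1+3T^{-0.3})$ such that
\[
|\Phi_n(q)-e^{\ii n\lambda(q)}|\le C_\V T^{-0.1}
\]
whenever $|E_q\xi|\le T^{-0.4}$, $|E_q\zeta|\le T^{-0.4}$ and $n|\lambda(q)|\le\pi$.
\end{lemma}

\begin{lemma}\label{lem:unb}
Let $\V$ have $J$ elements, let $0<\eta<1$, and put $\ell'=(1-\eta)\ell$ for a positive integer $\ell$. For every bounded polynomial $\Phi$ of degree at most $D\le\ell'$, there is a statistic $U$ of $\ell$ iid observations on $\V$ such that $E_qU=\Phi(q)$ for all $q$ and
\[
|U|\le C_{J,\eta}\exp\{\ell'\Lambda(D/\ell')\}.
\]
\end{lemma}

We now define the \emph{phase estimator}. Its tuning constants are an integer $B\ge1$ and numbers $\eta\in(0,1/6]$, $r>1$ and $c>0$. Put
\[
\psi(v)=B\tanh(v/B),\qquad T_0=\lfloor T^{0.9}\rfloor,\qquad\ell=T-2T_0,
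\]
and let $\V$ be the grid of mesh $1/B$ in $[-4B^2,4B^2]^3$. Define frequencies by
\[
n_1=\lfloor c\sqrt T\rfloor,\qquad n_{j+1}=\min\{\lfloor rn_j\rfloor,n_*\},\qquad n_*=\lfloor(1-3\eta)\omega\rfloor,
\]
stopping at the first $R$ with $n_R=n_*$. By \eqref{omegabd}, this is well defined for large $N$ and $T$, and $R=O(\log\log N)$. Form groups $0,1,\dots,R$, each of $N_0=\lfloor N/(R+1)\rfloor$ units.

\medskip\noindent\textbf{Starting values.} For each unit of group 0, compute the least squares slopes (with an intercept), the residual mean square and the sample covariance matrix of the regressors. Undefined quantities are set to zero. Let $b$, $\widetilde\sigma^2$ and $\widetilde\Sigma$ be the entrywise medians over the group. If $\widetilde\sigma=0$ or $\widetilde\Sigma$ is not positive definite, return $b$ and put $\widetilde s_k=1$. Otherwise, with $e_k$ the $k$th coordinate vector, put
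\[
\widetilde s_k=\widetilde\sigma\sqrt{(\widetilde\Sigma^{-1})_{kk}},\qquad w_k=\widetilde\Sigma^{-1}e_k\Big/\sqrt{(\widetilde\Sigma^{-1})_{kk}} .
\]

\noindent\textbf{Round $j=1,\dots,R$.} Put $n=n_j$. For each $k$ and each unit of group $j$, whose index we suppress, proceed as follows.
\begin{enumerate}
\item Let $\bar x,\bar y$ be the averages over the first $T_0$ periods, and set
\[
\xi_t=\psi\big(w_k^\top(x_t-\bar x)\big)-\bar\xi,\qquad
\zeta_t=\psi\Big(\frac{y_t-\bar y-(x_t-\bar x)^\top b}{\widetilde\sigma}\Big)-\bar\zeta ,
\]
where $\bar\xi,\bar\zeta$ are the averages of the two $\psi$-terms over the next $T_0$ periods.
\item For each of the last $\ell$ periods, round $(\xi_t\zeta_t,\xi_t,\zeta_t)$ to $\V$. Each coordinate is moved independently to one of its two neighbouring grid values, with probabilities that preserve its expectation.
\item From these $\ell$ points, compute the unbiased estimate $U$ of $\Phi_n$ given by Lemma~\ref{lem:unb}.
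\end{enumerate}
Let $Z_k$ be the average of $U$ over the group. Update all coordinates simultaneously by
\begin{equation}\label{update}
b_k\leftarrow b_k+\widetilde s_k\arg(Z_k)/n,\qquad\arg Z_k\in(-\pi,\pi],
\end{equation}
with $\arg0=0$. The phase estimator $\widehat\beta$ is the value of $b$ after round $R$.

\section{Asymptotic Minimax Error}\label{sec:main}

We use the following assumptions, in which $L<\infty$ and $p_0<1/2$ are fixed.
\begin{enumerate}
\item[(A1)] In a regular unit, $(u_{it})_t$ and $(\varepsilon_{it})_t$ are iid sequences. These two sequences and $(\mu_i,\alpha_i)$ are mutually independent.
\item[(A2)] $E\|u_{it}\|^4+E\varepsilon_{it}^4\le L$, and $\sigma^2$ and the eigenvalues of $\Sigma$ are at least $1/L$.
\item[(A3)] The units are iid with distribution \eqref{contam}, where $0\le p\le p_0$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let $\delta>0$ and $\min(N,T)\to\infty$.
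\begin{enumerate}
\item[(i)] There are tuning constants, depending only on $K,L,p_0$ and $\delta$, such that
\[
P\Big(\max_k\frac{|\widehat\beta_k-\beta_k|}{s_k}>\frac{A(p)+\delta}{\omega}\Big)\longrightarrow0
\]
uniformly over all $\beta$ and all distributions satisfying (A1)--(A3).
\item[(ii)] Fix $p\in(0,1/2)$ with $A(p)>\delta$, and fix the law of $u_{it}$. Consider the random effects model in which $\mu_i=0$, $\alpha_i\sim N(0,\sigma_\alpha^2)$ and $\varepsilon_{it}\sim N(0,\sigma^2)$, with all these quantities known. Then, for each $k$,
\[
\liminf\ \inf_{\widetilde\beta_k}\ \sup_{\beta,\Pi}\ P\Big(\frac{|\widetilde\beta_k-\beta_k|}{s_k}\ge\frac{A(p)-\delta}{\omega}\Big)\ge\frac12 ,
\]
where the infimum is over all, possibly randomized, estimators.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Hence the smallest error that can be guaranteed with any fixed probability in $(1/2,1)$ is
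\begin{equation}\label{answer}
\{1+o(1)\}\,\frac{s_k}{\omega}\,\arcsin\frac p{1-p}.
\end{equation}
Additional units reduce this error until $N$ reaches $4^T$, and to first order they do not help afterwards. Part (ii) follows from the next lemma, which holds on any sample space and for every $T$.

\begin{lemma}\label{lem:two}
Let $P_+\ne P_-$ have densities $g_\pm$, and put $a=\arccos\int\sqrt{g_+g_-}$. Let $0<p<1/2$, and let $n\in[\sqrt T,T]$ be an integer with $na<A(p)$. There are iid mixtures $G_\pm$ such that the laws $M_\pm=(1-p)P_\pm^{\otimes T}+pG_\pm$ satisfy
\[
\chi^2(M_+\|M_-)\le\frac{361\,e^{-2T\Lambda(n/T)}}{p-(1-p)\sin(na)} .
\]
If $n=T$, one can take $M_+=M_-$.
\end{lemma}

\begin{remark}
Suppose that an outlying unit may have any law on $\mathbb R^{(K+1)T}$. The argument of \cite{Huber}, applied in the normal limit of one unit, gives the minimax error $s_kH(p)/\sqrt T$, where $H(p)$ is the standard normal quantile of order $1/\{2(1-p)\}$. The median of the unit slopes attains it. The median does no better under \eqref{contam}, since its worst case is that all outlying units have very large slopes. Also, $H(p)\to\infty$ as $p\uparrow1/2$, whereas $A(p)\to\pi/2$.
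\end{remark}

\subsection{Efficiency on Pure Data}

Let $\check\beta$ be any estimator with $\check\beta-\beta=O_P((NT)^{-1/2})$ when $p=0$. Examples are the within estimator and, in the random effects model, generalized least squares. Put $\widehat\beta^*=\check\beta$ if $\max_k|\check\beta_k-\widehat\beta_k|/\widetilde s_k\le2\delta/\omega$, and $\widehat\beta^*=\widehat\beta$ otherwise.

\begin{theorem}\label{thm:eff}
With the tuning constants of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item[(i)] $\widehat\beta^*$ satisfies Theorem~\ref{thm:main}(i) with $4\delta$ in place of $\delta$.
\item[(ii)] If $p=0$, then $P(\widehat\beta^*=\check\beta)\to1$.
\item[(iii)] If the iid mixture in \eqref{contam} is replaced by an arbitrary law, then still $\|\widehat\beta^*-\beta\|\le C/\sqrt T$ with probability tending to one, for a constant $C$.
\end{enumerate}
\end{theorem}

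Thus the optimal protection at fixed $p$ costs no asymptotic efficiency at $p=0$. If the outliers are unrestricted after all, the estimator still has the best order available against them.

\subsection{Serially Dependent Outliers}

In long panels, the outlying units need not be independent over time.

\begin{theorem}\label{thm:dep}
Fix an integer $m$ and suppose that $\log N=o(T)$. Replace the iid mixture in \eqref{contam} by any mixture of strictly stationary $m$-dependent processes. Then Theorem~\ref{thm:main}(i) holds for a blocked version of the phase estimator, whose tuning constants also depend on $m$. The minimax error is therefore still \eqref{answer}.
\end{theorem}

\subsection{Regular Parametric Models}

The formula is not special to linear regression. The next result applies to nonlinear panels without individual effects, and to batches or tasks that share a common parameter.

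\begin{theorem}\label{thm:par}
Let $\{P_\theta\}$, $\theta\in\mathbb R^K$, be a dominated family whose root density is continuously Fr\'echet differentiable in $L^2$ near $\theta_0$. Suppose that the Fisher information $I$ at $\theta_0$ is nonsingular, and take $P_{\rm reg}=P_\theta^{\otimes T}$ in \eqref{contam}. For any fixed $C>0$ and $p\in(0,1/2)$, the minimax error for $\theta_k$ over $\|\theta-\theta_0\|\le C/\sqrt T$ is \eqref{answer} with $s_k^2=(I^{-1})_{kk}$, in the sense of both parts of Theorem~\ref{thm:main}.
\end{theorem}

\section{Numerical Results}\label{sec:num}

Table~\ref{tab} compares the ingredients of \eqref{answer} with those of the error $s_kH(p)/\sqrt T$ for unrestricted blocks. Most of the gain comes from replacing $\sqrt T$ by $\omega$. Saturation occurs at ordinary sample sizes in short panels, since $4^5=1024$.

These entries are values of the limiting formulas, not simulation results. The remainder terms in our construction decrease slowly, and we make no claim about its performance at these sample sizes.

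\begin{table}[ht]
\centering
\caption{Values of $\omega$ (left), and of $A(p)$ and $H(p)$ (right).}\label{tab}
\begin{tabular}{lrrrr}
\toprule
$T$ & 5 & 10 & 25 & 100\\
\midrule
$N=10^2$ & 4.4 & 6.5 & 10.6 & 21.4\\
$N=10^4$ & 5.0 & 8.8 & 14.7 & 30.1\\
$N=10^6$ & 5.0 & 10.0 & 17.7 & 36.7\\
$\sqrt T$ & 2.2 & 3.2 & 5.0 & 10.0\\
\bottomrule
\end{tabular}\qquad
\begin{tabular}{ccc}
\toprule
$p$ & $A(p)$ & $H(p)$\\
\midrule
0.05 & 0.053 & 0.066\\
0.10 & 0.111 & 0.140\\
0.25 & 0.340 & 0.431\\
0.40 & 0.730 & 0.967\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:con}

We have found the exact asymptotic minimax error for the slopes of a linear panel model whose outlying units are samples from arbitrary distributions. It is the product of a scale given by the Fisher information, the factor $\arcsin\{p/(1-p)\}$, and a universal function of the panel dimensions. It can be attained together with full efficiency on pure data.

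The formula is sharp for fixed $p$ and $K$, and we have not treated shrinking contamination or a growing number of regressors. It also remains to find a version of the estimator that realizes the gain in panels of moderate length.

\begin{thebibliography}{}

\bibitem[Aquaro and \v C\'\i\v zek, 2013]{Aquaro}
Aquaro, M. and \v C\'\i\v zek, P. (2013). One-step robust estimation of fixed-effects panel data models. {\em Comput. Statist. Data Anal.}, 57:536--548.

\bibitem[Baran, 1988]{Baran}
Baran, M. (1988). Siciak's extremal function of convex sets in $\mathbb C^N$. {\em Ann. Polon. Math.}, 48:275--280.

\bibitem[Basu et~al., 1998]{Basu}
Basu, A., Harris, I.~R., Hjort, N.~L., and Jones, M.~C. (1998). Robust and efficient estimation by minimising a density power divergence. {\em Biometrika}, 85:549--559.

\bibitem[Beyaztas and Bandyopadhyay, 2020]{Beyaztas}
Beyaztas, B.~H. and Bandyopadhyay, S. (2020). Robust estimation for linear panel data models. {\em Stat. Med.}, 39:4421--4438.

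\bibitem[Boas, 1954]{Boas}
Boas, R.~P. (1954). {\em Entire Functions}. Academic Press, New York.

\bibitem[Bramati and Croux, 2007]{Bramati}
Bramati, M.~C. and Croux, C. (2007). Robust estimators for the fixed effects panel data model. {\em Econom. J.}, 10:521--540.

\bibitem[Huber, 1964]{Huber}
Huber, P.~J. (1964). Robust estimation of a location parameter. {\em Ann. Math. Statist.}, 35:73--101.

\bibitem[Jin and Cai, 2007]{JinCai}
Jin, J. and Cai, T.~T. (2007). Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. {\em J. Amer. Statist. Assoc.}, 102:495--506.

\bibitem[Kimmel et~al., 2015]{Kimmel}
Kimmel, S., Low, G.~H., and Yoder, T.~J. (2015). Robust calibration of a universal single-qubit gate set via robust phase estimation. {\em Phys. Rev. A}, 92:062315.

\bibitem[Kotekal and Gao, 2024]{Kotekal}
Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

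\bibitem[Kothari and O'Donnell, 2022]{Kothari}
Kothari, R. and O'Donnell, R. (2022). Mean estimation when you have the source code; or, quantum Monte Carlo methods. arXiv:2208.07544.

\bibitem[Lepski et~al., 1999]{Lepski}
Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. {\em Probab. Theory Related Fields}, 113:221--253.

\bibitem[Mandal et~al., 2021]{Mandal}
Mandal, A., Beyaztas, B.~H., and Bandyopadhyay, S. (2021). Robust density power divergence estimates for panel data models. arXiv:2108.02408.

\bibitem[Qiao and Valiant, 2018]{Qiao}
Qiao, M. and Valiant, G. (2018). Learning discrete distributions from untrusted batches. In {\em Innovations in Theoretical Computer Science}.

\bibitem[Tian et~al., 2017]{TianKong}
Tian, K., Kong, W., and Valiant, G. (2017). Learning populations of parameters. In {\em Advances in Neural Information Processing Systems}.

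\bibitem[Tian et~al., 2026]{TianLi}
Tian, Y., Li, M., and Avella Medina, M. (2026). Contaminated multi-task learning with heterogeneity: fundamental limits and optimal algorithms. arXiv:2607.02681.

\bibitem[Timan, 1963]{Timan}
Timan, A.~F. (1963). {\em Theory of Approximation of Functions of a Real Variable}. Pergamon, Oxford.

\bibitem[Vinayak et~al., 2019]{Vinayak}
Vinayak, R.~K., Kong, W., Valiant, G., and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. In {\em International Conference on Machine Learning}.

\end{thebibliography}

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}
\numberwithin{equation}{subsection}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}[Proof of part (i)]
Choose $0<\eta\le\min(\delta/12,1/6)$ with $A(p_0)+\eta<\pi/2$, and put $r=\pi/\{2A(p_0)+2\eta\}>1$. The constants $c$ and $B$ are chosen below. Constants denoted by $C$, or implied by $O(\cdot)$, do not depend on $B$. Terms $o(1)$ tend to zero for fixed tuning constants, uniformly under (A1)--(A3). Write $\|\Delta\|_*=\max_k|\Delta_k|/s_k$. By (A2), the $s_k$ are bounded away from zero and infinity.

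\medskip\noindent\emph{Step 1: the starting values.} In a regular unit, the least squares slopes, the residual mean square and the sample covariance matrix do not involve $(\mu_i,\alpha_i)$. By (A2) and Chebyshev's inequality, their errors are uniformly $O_P(T^{-1/2})$. Since $p_0<1/2$, there are $C_0$ and $\pi_0>1/2$ such that, for large $T$, a unit is regular and has all these errors at most $C_0/\sqrt T$ with probability at least $\pi_0$.

As $N_0\to\infty$, more than half of group 0 has this property with probability $1-o(1)$. The entrywise medians then have errors at most $C_0/\sqrt T$. We work on this event, and choose $c$ so small that $n_1\|\beta-b\|_*\le\pi/2$.

\medskip\noindent\emph{Step 2: one regular unit.} Consider a round with frequency $n$, and condition on the earlier groups. Suppose that $\Delta=\beta-b$ satisfies
\begin{equation}\label{ind}
n\|\Delta\|_*\le\pi/2 .
\end{equation}
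Fix $k$, and write $w=w_k$ and $\vartheta=n\Delta_k/s_k$. Given the first $2T_0$ periods of a regular unit, its remaining pairs $(\xi_t,\zeta_t)$ are iid copies of
\[
\xi=\psi(w^\top u+c_1)-\bar\xi,\qquad
\zeta=\psi\big((\varepsilon+u^\top\Delta)/\widetilde\sigma+c_2\big)-\bar\zeta,
\]
where $c_1=-w^\top\bar u$ and $c_2=-(\bar\varepsilon+\bar u^\top\Delta)/\widetilde\sigma$. Expectations and $L^2$ norms in this step are over $(u,\varepsilon)$.

By Chebyshev's inequality, with probability $1-o(1)$ we have $|c_1|,|c_2|\le1$ and $|E\xi|,|E\zeta|\le T^{-0.4}$. Indeed, each of the last two bounds fails with probability at most $B^2T^{0.8}/T_0$. Assume that these four bounds hold. We use
\[
0<\psi'\le1,\qquad|\psi'(v)-1|\le|v|/B,\qquad|\psi(v)-v|\le v^2/B .
\]

Let $\xi^\circ=\xi-E\xi$. Centering does not increase an $L^2$ norm, so (A2) gives $\|\xi^\circ-w^\top u\|_2\le C/B$. As $\xi^\circ$ has mean zero and is independent of $\varepsilon$, we may subtract $\psi(\varepsilon/\widetilde\sigma+c_2)$ from $\zeta$ without changing the covariance. Thus
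\[
\operatorname{cov}(\xi,\zeta)=\widetilde\sigma^{-1}E(\xi^\circ Su^\top)\Delta,\qquad
S=\int_0^1\psi'\Big(\frac{\varepsilon+v\,u^\top\Delta}{\widetilde\sigma}+c_2\Big)dv .
\]
Here $0<S\le1$ and $\|S-1\|_2\le C/B$. By the Cauchy--Schwarz inequality and (A2),
\[
E(\xi^\circ Su)-\Sigma w=E\{(\xi^\circ-w^\top u)Su\}+E\{(S-1)(w^\top u)u\}=O(1/B).
\]
Also $\Sigma w/\widetilde\sigma=e_k/s_k+o(1)$ and $n\|\Delta\|\le C$. Therefore
\begin{equation}\label{cov}
n\operatorname{cov}(\xi,\zeta)=\vartheta+O(1/B)+o(1).
\end{equation}

Next let $\zeta^\circ$ be $\psi(\varepsilon/\widetilde\sigma+c_2)$ minus its mean. Then $\|\zeta-\zeta^\circ\|_2=o(1)$ and $\|\zeta^\circ-\varepsilon/\widetilde\sigma\|_2\le C/B$. The variables $\xi,\xi^\circ,\zeta^\circ$ are bounded by $2B$, the last two are independent, and $w^\top\Sigma w=1+o(1)$. Hence
\begin{equation}\label{second}
\|\xi\zeta\|_2=\|\xi^\circ\|_2\|\zeta^\circ\|_2+o(1)=1+O(1/B)+o(1).
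\end{equation}

Rounding preserves the three means, and adds at most $1/(4B^2)$ to each second moment. So the law $q$ of the rounded triple satisfies $n\lambda(q)=\vartheta+O(1/B)+o(1)$. Since $|\vartheta|\le\pi/2$, Lemma~\ref{lem:poly} applies when $B$ is large, and
\begin{equation}\label{reg}
\Phi_n(q)=e^{\ii\vartheta}+O(1/B)+o(1).
\end{equation}
On the exceptional event we still have $|\Phi_n(q)|\le1$.

\medskip\noindent\emph{Step 3: the size of $U$.} Let $D$ be the degree of $\Phi_n$ and put $\ell'=(1-\eta)\ell$. Since $n\le(1-3\eta)\omega$ and $1-3\eta<(1-\eta)^2$, we have $D/\ell'\le(1-\eta)\omega/T<1$ for large $T$. Thus $U$ is well defined. By convexity of $\Lambda$ and \eqref{omega},
\begin{equation}\label{size}
2\ell'\Lambda(D/\ell')\le(1-\eta)\,2T\Lambda(\omega/T)\le(1-\eta)\log N .
\end{equation}
Lemma~\ref{lem:unb} gives $|U|^2\le C_{B,\eta}N^{1-\eta}$. By Chebyshev's inequality, the probability that some $Z_k$, in some round, differs from its conditional mean by more than $1/B$ is at most $KRB^2C_{B,\eta}N^{1-\eta}/N_0$. This tends to zero because $R=O(\log\log N)$. We exclude this event too.

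\medskip\noindent\emph{Step 4: one round.} For a regular unit, the mean of $U$ is $e^{\ii\vartheta}+O(1/B)+o(1)$ by \eqref{reg}. For an outlying unit, condition on $Q$ and on the first $2T_0$ periods. The rounded triples are then iid with some law $q$, so the conditional mean of $U$ is $\Phi_n(q)$, which has modulus at most one. Consequently, for large $N$ and $T$,
\[
|Z_k-(1-p)e^{\ii\vartheta}|\le p+C/B .
\]
A point of this disc makes an angle of at most $\arcsin\{(p+C/B)/(1-p)\}$ with its centre. Fix $B$ so large that this angle is at most $A(p)+\eta/2$ for all $p\le p_0$. Since $|\vartheta|+A(p)+\eta/2<\pi$, the principal argument satisfies $|\arg Z_k-\vartheta|\le A(p)+\eta/2$.

Because $\widetilde s_k/s_k=1+o(1)$, the value of $b$ after the update \eqref{update} satisfies
\[
\|\beta-b\|_*\le\{A(p)+\eta\}/n .
\]
The next frequency is at most $rn$, so \eqref{ind} holds in the next round. By induction, $\|\widehat\beta-\beta\|_*\le\{A(p)+\eta\}/n_*$. Finally, $\{A(p)+\eta\}/(1-3\eta)\le A(p)+(2+3\pi)\eta$, and $(2+3\pi)\eta<\delta$. This proves part (i).
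\end{proof}

\begin{proof}[Proof of part (ii)]
Put $h=s_k\{A(p)-\delta\}/\omega$ and $d=\Sigma^{-1}e_k/(\Sigma^{-1})_{kk}$. Then $d_k=1$ and $d^\top\Sigma d=\sigma^2/s_k^2$. Let $P_\pm$ be the law of $(u,\pm h\,u^\top d+\varepsilon)$. The angle $a$ of Lemma~\ref{lem:two} satisfies
\[
\cos a=E\exp\Big\{-\frac{h^2(u^\top d)^2}{2\sigma^2}\Big\}=1-\{1+o(1)\}\frac{h^2}{2s_k^2},
\]
so $a\sim h/s_k$.

Choose $\eta>0$ with $(1+\eta)\{A(p)-\delta\}<A(p)$, and let $n=\min\{T,\lceil(1+\eta)\omega\rceil\}$. Then $n\ge\sqrt T$ eventually, and $\limsup na<A(p)$. Thus Lemma~\ref{lem:two} applies, with its denominator bounded away from zero. If $n=T$, then $M_+=M_-$. If $n<T$, then $\omega<T$, and convexity gives
\[
2T\Lambda(n/T)\ge(1+\eta)\,2T\Lambda(\omega/T)=(1+\eta)\log N .
\]
In both cases $N\chi^2(M_+\|M_-)\to0$. Hence the total variation distance between $M_+^{\otimes N}$ and $M_-^{\otimes N}$ tends to zero.

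Now add an independent $\alpha_i\sim N(0,\sigma_\alpha^2)$ to all responses of unit $i$. This does not increase total variation, and it maps iid mixtures to iid mixtures. It turns $M_\pm$ into distributions of the form \eqref{contam} for the random effects model with $\beta=\pm hd$. The events $\{|\widetilde\beta_k-h|<h\}$ and $\{|\widetilde\beta_k+h|<h\}$ are disjoint. So, under at least one of the two distributions, $|\widetilde\beta_k-\beta_k|\ge h$ with probability at least $1/2-o(1)$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:eff}--\ref{thm:par}}

\begin{proof}[Proof of Theorem \ref{thm:eff}]
By definition $|\widehat\beta^*_k-\widehat\beta_k|\le2\delta\widetilde s_k/\omega$, and $\widetilde s_k/s_k\to1$ in probability. This gives (i).

If $p=0$, then $\omega\|\widehat\beta-\beta\|_*\le\delta$ with probability tending to one. By \eqref{omegabd}, $\omega\|\check\beta-\beta\|_*=O_P(\sqrt{\log N/N})$. This gives (ii).

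Step 1 of Appendix~\ref{app:main} uses no property of the outlying units. The later rounds move $b_k$ by at most $\pi\widetilde s_k\sum_jn_j^{-1}\le C/\sqrt T$, and $1/\omega=o(T^{-1/2})$. This gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dep}]
Choose $\eta$ as before, and an integer $\kappa\ge1$ with $m/\kappa^2\le\eta$. After the first $2T_0$ periods, take $\ell=\lfloor(T-2T_0)/(\kappa^2+m)\rfloor$ blocks of $\kappa^2$ periods, each preceded by $m$ discarded periods. For a stationary $m$-dependent process, these blocks are iid and independent of the first $2T_0$ periods.

To a block starting at time $t_1$, attach the triple
\[
\Big(\kappa^{-1}\sum_{t\in\text{block}}\xi_t\zeta_t,\ \ \kappa\xi_{t_1},\ \ \zeta_{t_1}\Big),
\]
rounded to the grid of mesh $1/B$ in $[-4\kappa B^2,4\kappa B^2]^3$. In the definition of the frequencies, round down to multiples of $\kappa$. At frequency $n$, estimate $\Phi_{n/\kappa}$ from the $\ell$ triples, and keep the update \eqref{update}.

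Consider a regular unit. Before rounding, the mean of the first coordinate minus the product of the other two means is $\kappa\operatorname{cov}(\xi,\zeta)$. The second moment of the first coordinate is
\[
\operatorname{var}(\xi\zeta)+\kappa^2(E\xi\zeta)^2=1+O(1/B)+o(1),
\]
by \eqref{cov} and \eqref{second}. The last two means are still at most $T^{-0.4}$ in modulus with probability $1-o(1)$. So $(n/\kappa)\lambda(q)=\vartheta+O(1/B)+o(1)$, and \eqref{reg} holds for $\Phi_{n/\kappa}$.

The degree now satisfies $D\le\{1+o(1)\}(1-3\eta)\omega/\kappa$. Since $\omega=o(T)$, we have $D/\ell'\to0$. Hence
\[
2\ell'\Lambda(D/\ell')=\{1+o(1)\}\frac{D^2}{\ell'}
\le\{1+o(1)\}\frac{(1-3\eta)^2(1+\eta)}{1-\eta}\,\frac{\omega^2}T\le(1-\eta)\log N
\]
for large $N$ and $T$. This replaces \eqref{size}, and the rest of the proof of Theorem~\ref{thm:main}(i) is unchanged. The lower bound persists because the class of outliers has been enlarged.
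\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:par}]
For the lower bound, take $P_\pm=P_{\theta_0\pm hd}$ with $d=I^{-1}e_k/s_k^2$ and $h$ as before. Both points lie in the ball eventually, since $h=o(T^{-1/2})$. Differentiability of the root density gives $a\sim h\sqrt{d^\top Id}=h/s_k$, so the proof of Theorem~\ref{thm:main}(ii) applies, without the addition of $\alpha_i$.

For the upper bound, let $\dot l$ be the score at $\theta_0$. The function $e_k^\top I^{-1}\dot l/s_k$ has mean zero and variance one. Choose a bounded function $f_k$ within $1/B$ of it in $L^2(P_{\theta_0})$. Then $\theta\mapsto E_\theta f_k$ is continuously differentiable, and its gradient at $\theta_0$ is $E_{\theta_0}(f_k\dot l)=e_k/s_k+O(1/B)$. Also, $\theta\mapsto E_\theta f_k^2$ is continuous.

Start from $b=\theta_0$ and $\widetilde s_k=s_k$, with $c$ small enough for \eqref{ind} to hold with $\Delta=\theta-b$. For an observation $z_t$, use the triple $(f_k(z_t)-E_bf_k,0,0)$, rounded to a fixed finite grid of mesh $1/B$ covering its range. All iterates stay within $O(T^{-1/2})$ of $\theta_0$. So, for a regular unit, the first coordinate has mean $\Delta_k/s_k+\{O(1/B)+o(1)\}\|\Delta\|$ and second moment $1+O(1/B)+o(1)$. This gives \eqref{reg}, and Steps 3 and 4 of Appendix~\ref{app:main} complete the proof.
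\end{proof}

\subsection{Proof of Lemma \ref{lem:poly}}

\begin{proof}
Constants in this proof depend only on $\V$. For a complex function $h$ on $\V$, define
\[
W_qh=2E_q\Big(\frac{1+\ii f}{1-\ii f}\,h\Big)-\frac{1+\ii f}{1-\ii f}\,h .
\]
This operator multiplies by a function of modulus one and then reflects in the constants, so it is unitary on $L^2(q)$. Its matrix entries are affine in $q$. With $h_0=1-\ii f$, the function
\[
\Psi(q)=E_q\big(\overline{h_0}\,W_q^nh_0\big)
\]
is therefore a polynomial of degree at most $n+1$. It satisfies $|\Psi(q)|\le1+E_qf^2$ for every probability vector $q$.

Suppose that $q$ satisfies the three conditions of the lemma. Then $|E_qf|\le C/n+T^{-0.8}$, so both $|E_qf|$ and $n(E_qf)^2$ are $O(T^{-0.4})$. For small real $\tau$,
\[
E_q\frac{f-\tau}{1+\tau f}=E_qf-\tau E_q\frac{1+f^2}{1+\tau f},
\]
and the last expectation is at least $2/3$. By the intermediate value theorem, the left side has a zero with $|\tau|\le2|E_qf|$. This zero satisfies
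\[
\tau=\frac{E_qf}{1+E_qf^2}+O\big((E_qf)^2\big).
\]

Put $h_\tau=(1-\ii f)/(1+\tau f)$. Since $(1+\ii f)(1-\ii\tau)=1+\tau f+\ii(f-\tau)$, the choice of $\tau$ gives $E_q\{(1+\ii f)/(1+\tau f)\}=1/(1-\ii\tau)$. Therefore
\[
W_qh_\tau=\frac2{1-\ii\tau}-\frac{1+\ii f}{1+\tau f}=\frac{1+\ii\tau}{1-\ii\tau}\,h_\tau=e^{2\ii\arctan\tau}h_\tau .
\]
As $h_\tau-h_0=O(|\tau|)$ and $W_q$ is unitary,
\begin{equation}\label{Psi}
\Psi(q)=(1+E_qf^2)\exp\Big(\frac{2\ii nE_qf}{1+E_qf^2}\Big)+O(T^{-0.4}).
\end{equation}

It remains to normalize $\Psi$ and to subtract $E_q\xi\,E_q\zeta$ in the exponent. Let $[v]$ be the point of $[-T^{-0.4},T^{-0.4}]$ nearest to $v$. On a fixed box with $v_3\ge0$ that contains all values of $(E_q\xi,E_q\zeta,E_qf^2)$, define
\[
\Gamma(v_1,v_2,v_3)=\frac1{1+v_3}\exp\Big(-\frac{2\ii n[v_1][v_2]}{1+v_3}\Big).
\]
Its Lipschitz constant is $O(nT^{-0.4})$.

Jackson's theorem \citep[Chapter~5]{Timan} states that a function with Lipschitz constant $L_0$ on a fixed box is within $CL_0/D$, uniformly, of a polynomial of degree at most $D$. So some polynomial $\widetilde\Gamma$ of degree at most $\lceil nT^{-0.3}\rceil$ is within $O(T^{-0.1})$ of $\Gamma$. The polynomial
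\[
\widetilde\Gamma(E_q\xi,E_q\zeta,E_qf^2)\,\Psi(q)
\]
has the required degree, and its modulus is at most $1+CT^{-0.1}$ at every probability vector. By \eqref{Psi}, it equals $e^{\ii n\lambda(q)}+O(T^{-0.1})$ under the conditions of the lemma. Dividing it by $1+CT^{-0.1}$ gives $\Phi_n$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:unb}}

\begin{proof}
For $z\in\mathbb C^J$, write $z_+=\sum_jz_j$ and define the homogeneous polynomial
\[
\widetilde\Phi(z)=z_+^\ell\,\Phi(z/z_+)=\sum_{k_1+\dots+k_J=\ell}c_kz^k .
\]
When the vector of observed counts is $k$, put $U=c_k/\binom\ell k$, where $\binom\ell k$ is the multinomial coefficient. Then $E_qU=\widetilde\Phi(q)=\Phi(q)$.

We first show that, if $\sum_j|z_j|=1$, then
\begin{equation}\label{growth}
|\widetilde\Phi(z)|\le|z_+|^{\eta\ell}\exp\{\ell'\Lambda(D/\ell')\}.
\end{equation}
If $z_+=0$, both sides vanish. Otherwise write $|z_+|=1/\cosh\tau$ with $\tau\ge0$, and choose real vectors $v,v'$ with $(v_j+\ii v_j')^2=z_j/z_+$. Summing these equations and their moduli gives
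\[
v^\top v'=0,\qquad\|v\|^2-\|v'\|^2=1,\qquad\|v\|^2+\|v'\|^2=\cosh\tau .
\]
If $\tau=0$, then $z/z_+$ is a probability vector. If $\tau>0$, then $z/z_+=q_{\ii\tau}$ in \eqref{circle}, with $\chi_1=v/\|v\|$ and $\chi_2=v'/\|v'\|$. The function $\phi\mapsto\Phi(q_\phi)$ is a trigonometric polynomial of degree at most $D$, bounded by one on the real line. By the maximum principle, its modulus at $\ii\tau$ is at most $e^{D\tau}$. In both cases $|\widetilde\Phi(z)|\le e^{D\tau}(\cosh\tau)^{-\ell}$, and \eqref{growth} follows from \eqref{Lambda}.

Now fix a count vector $k$, labelled so that $k_1$ is largest, and put $\widehat q=k/\ell$. For $z_j=\widehat q_je^{\ii\phi_j}$,
\[
1-|z_+|^2=\sum_{j,j'}\widehat q_j\widehat q_{j'}\{1-\cos(\phi_j-\phi_{j'})\}
\ge\frac2J\sum_{j\ge2}\widehat q_j\{1-\cos(\phi_j-\phi_1)\}.
\]
Hence $|z_+|^{\eta\ell}\le\prod_{j\ge2}\exp[-\eta k_j\{1-\cos(\phi_j-\phi_1)\}/J]$. The number $c_k\widehat q^{\,k}$, with $0^0=1$, is a Fourier coefficient of $\widetilde\Phi(z)$ as a function of $(\phi_1,\dots,\phi_J)$. Integrating \eqref{growth}, and using $1-\cos\phi\ge2\phi^2/\pi^2$ on $[-\pi,\pi]$, we get
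\[
|c_k|\,\widehat q^{\,k}\le C_{J,\eta}\,e^{\ell'\Lambda(D/\ell')}\prod_{j\ge2}(1+k_j)^{-1/2}.
\]
On the other hand, Stirling's bounds $\sqrt{n+1}\,(n/e)^n\le n!\le e\sqrt{n+1}\,(n/e)^n$ give
\[
\binom\ell k\widehat q^{\,k}\ge e^{-J}\prod_{j\ge2}(1+k_j)^{-1/2}.
\]
Dividing the two inequalities proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{lem:two}}

\begin{proof}
The functions
\[
\chi_1=\frac{\sqrt{g_+}+\sqrt{g_-}}{2\cos(a/2)},\qquad\chi_2=\frac{\sqrt{g_+}-\sqrt{g_-}}{2\sin(a/2)}
\]
are orthonormal, and \eqref{circle} gives $q_{\pm a}=g_\pm$. Put $F(\phi)=q_\phi^{\otimes T}$. At each point of the sample space, $F(\phi)=\sum_{|k|\le T}F_ke^{\ii k\phi}$ is a trigonometric polynomial.

\medskip\noindent\emph{Step 1: frequencies up to $n$.} Let $\phi_j=(2j-1)\pi/(2n)$ for $j=1,\dots,n$, and note that $0<a<\phi_1$. An odd trigonometric polynomial $h$ of degree at most $n$ is $\sin\phi$ times a polynomial of degree at most $n-1$ in $\cos\phi$. Lagrange interpolation gives
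\[
h(a)=\sum_{j=1}^nc_jh(\phi_j),\qquad
c_j=\frac{\sin a}{\sin\phi_j}\prod_{j'\ne j}\frac{\cos a-\cos\phi_{j'}}{\cos\phi_j-\cos\phi_{j'}} .
\]
The sign of $c_j$ is $(-1)^{j-1}=\sin(n\phi_j)$. Taking $h(\phi)=\sin(n\phi)$ shows that $\sum_j|c_j|=\sin(na)$.

Let $\nu=\sum_jc_j(\delta_{\phi_j}-\delta_{-\phi_j})$, where $\delta_\phi$ is a point mass. Its positive and negative parts $\nu_+,\nu_-$ each have mass $\sin(na)$. The signed measure $\varsigma=\delta_a-\delta_{-a}-\nu$ has total variation at most $4$, and it annihilates all trigonometric polynomials of degree at most $n$. Put $\mathcal R=\int F\,d\varsigma$. If $n=T$, then $\mathcal R=0$.

\medskip\noindent\emph{Step 2: the higher frequencies.} We show that there is an iid mixture with density $\rho$ such that
\begin{equation}\label{dom}
|\mathcal R|\le19\,e^{-T\Lambda(n/T)}\rho\qquad\text{pointwise}.
\end{equation}
We may assume that $\mathcal R\ne0$, so that $n<T$. Let $\tau=\operatorname{artanh}(n/T)$. This value attains the supremum defining $\Lambda(n/T)$, and $n\tau\ge n^2/T\ge1$. Integrals and norms on the circle are taken with respect to $d\phi/(2\pi)$.

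For $v>0$, the Poisson kernel $\mathcal P_v(\phi)=\sum_ke^{-v|k|}e^{\ii k\phi}$ is positive and has integral one. The function $\mathcal K_v(\phi)=\cos(n\phi)\mathcal P_v(\phi)/\cosh(nv)$ has $L^1$ norm at most $2e^{-nv}$. Its $k$th Fourier coefficient is $e^{-v|k|}$ for $|k|\ge n$. Therefore the even function
\[
\mathcal K=\sum_{j\ge0}(-1)^j\mathcal K_{(2j+1)\tau}
\]
has $L^1$ norm at most $1/\sinh(n\tau)$, and its $k$th coefficient is $1/\{2\cosh(k\tau)\}$ for $|k|\ge n$.

The $k$th coefficient of $F(\phi+\ii\tau)+F(\phi-\ii\tau)$ is $2\cosh(k\tau)F_k$. Since $\varsigma$ annihilates the frequencies $|k|\le n$, it follows that
\[
\mathcal R=\int\{F(\phi+\ii\tau)+F(\phi-\ii\tau)\}\,(\mathcal K*\varsigma)(\phi)\,\frac{d\phi}{2\pi}.
\]
By \eqref{cosh}, $\bar q_\phi=|q_{\phi+\ii\tau}|/\cosh\tau$ is a probability density, and $|F(\phi\pm\ii\tau)|=(\cosh\tau)^T\bar q_\phi^{\,\otimes T}$. Let $\rho$ be the mixture of the $\bar q_\phi^{\,\otimes T}$ with weight proportional to $|\mathcal K*\varsigma|(\phi)$. Then
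\[
|\mathcal R|\le\frac{8(\cosh\tau)^T}{\sinh(n\tau)}\,\rho\le\frac{16}{1-e^{-2}}\,e^{-T\Lambda(n/T)}\rho ,
\]
which proves \eqref{dom}.

\medskip\noindent\emph{Step 3: the two contaminations.} Put $c_0=p-(1-p)\sin(na)$, which is positive because $na<A(p)$. Define $M_\pm$ by the densities
\[
M_\pm=(1-p)F(\pm a)+(1-p)\int F\,d\nu_\mp+c_0\rho .
\]
The last two terms together equal $p$ times an iid mixture. Moreover, $M_+-M_-=(1-p)\mathcal R$ and $M_-\ge c_0\rho$. So $M_+=M_-$ if $n=T$. In general, \eqref{dom} gives
\[
\chi^2(M_+\|M_-)\le\int\frac{\mathcal R^2}{c_0\rho}\le\frac{361}{c_0}\,e^{-2T\Lambda(n/T)}.\qedhere
\]
\end{proof}

\end{document}
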